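# Between slow and fast rates: the Lasso with standardized covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known examples in which the Lasso predicts at the slow rate $n^{-1/2}$ for every tuning parameter have at least two relevant covariates. We ask what happens with only one. If all covariates have the same norm, the worst-case rate is exactly $(\log p/n)^{2/3}$, and no oracle choice of the tuning parameter improves it. The optimal tuning parameter is of order $(\log p/n)^{1/3}$, whereas the universal order gives only the slow rate. For any fixed number of relevant covariates, we determine the worst-case risk, with its constant, as a function of the tuning parameter and of two simple correlation measures. This locates the point at which correlations stop calling for a smaller penalty and start calling for a larger one.

## 1. Introduction

Guarantees for the prediction loss of the Lasso [19] come in two kinds. Fast rates, of order $\log(p)/n$ for a fixed sparse vector, need a condition on the correlations of the covariates [3]. Slow rates, of order $\sqrt{\log(p)/n}$, need none. Dalalyan, Hebiri and Lederer [8, Section 4] gave a design on which the loss is at least of order $n^{-1/2}$ for every tuning parameter, although only two covariates are relevant; see also [9, 24]. We start from the case that these examples leave out. *How badly can the Lasso predict when a single covariate is relevant?*

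We work in the linear model
$$
\mathbf y=\mathbf X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2 I_n),
$$
with a deterministic design $\mathbf X=(\mathbf x^1,\dots,\mathbf x^p)\in\mathbb R^{n\times p}$. The Lasso and the prediction loss are
$$
\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}\|\mathbf y-\mathbf X\beta\|^2+\lambda\|\beta\|_1\Big\},
\qquad \ell_n(\beta,\beta')=\frac1n\|\mathbf X(\beta-\beta')\|^2 .
$$
All minimizers have the same fitted values.

Under the customary convention $\|\mathbf x^j\|^2\le n$, the question brings nothing new. Appending the midpoint of the two relevant columns to the design of [8] changes no Lasso fit and makes the signal one-sparse. That midpoint, however, is shorter than the other columns, and in practice covariates are rescaled before the Lasso is run. We call a design *standardized* if $\|\mathbf x^j\|^2=n$ for all $j$. For such designs the answer is different. Our contributions are the following.

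1. Let $\beta^*$ have one nonzero entry, which is fixed. If $n\to\infty$ with $p\ge n$ and $\log p=o(n)$, then
$$
\inf_{\lambda>0}\ \sup_{\mathbf X\text{ standardized}}\mathbf E\,\ell_n(\hat\beta_\lambda,\beta^*)\ \sim\ 3\Big(\frac{\|\beta^*\|_1\,\sigma^2\log(p/n^{1/3})}{2n}\Big)^{2/3}. \tag{1}
$$
An oracle that chooses $\lambda$ knowing $\mathbf X$, $\beta^*$ and $\xi$ gains a factor of less than $1.2$ in this worst case.

2. The optimal $\lambda$ in (1) is of order $(\log p/n)^{1/3}$, far above the universal value. The analyses in [8, 10, 22] suggest lowering $\lambda$ when all covariates lie within a small distance $\rho$ of the span of the relevant ones. For one relevant covariate, we show that this advice is asymptotically optimal in the worst case if $\sqrt{\log p/n}\ll\rho\ll(\log p/n)^{1/6}$. It has to be reversed if $\rho\gg(\log p/n)^{1/6}$.

3. For any fixed sparsity, we find the worst-case risk as a function of $\lambda$, of $\rho$, and of a new correlation measure $\mu$. This measure leaves each covariate free to be arbitrarily correlated with one relevant covariate. The rate in (1) persists as long as $\mu\lesssim(\log p/n)^{1/3}$.

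4. The upper bounds come from nonasymptotic oracle inequalities with leading constant one. One of them uses the weighted compatibility factor of [8] with its weights squared. Unlike the original factor, this one cannot be destroyed by correlations inside clusters that contain at most one relevant covariate.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[p]=\{1,\dots,p\}$, $X=\mathbf X/\sqrt n$ and $x_j=\mathbf x^j/\sqrt n$. The support of $\beta^*$ is $J^*$, and
$$
s=|J^*|,\qquad R=\|\beta^*\|_1,\qquad b=R/s .
$$
For a nonempty $T\subset[p]$, let $\Pi_T$ be the orthogonal projector onto the span of $\{x_k:k\in T\}$. As in [8], put
$$
\omega_j=\|(I_n-\Pi_T)x_j\|,\qquad \rho_T=\max_{j\in[p]}\omega_j .
$$
For a standardized design we also define
$$
\mu_T=\max_{j\in[p]}\Big\{\sum_{k\in T}|\langle x_j,x_k\rangle|-\max_{k\in T}|\langle x_j,x_k\rangle|\Big\}.
$$
This is a cumulative coherence [5, 20] from which the largest term has been deleted. It ignores the correlations among covariates outside $T$, and it vanishes for every design when $|T|=1$.

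The universal tuning parameter and its reduced versions are
$$
\lambda_0=\sigma\sqrt{2\log(p)/n},\qquad \tau_m=\sigma\sqrt{2\log(p/m)/n}.
$$
Finally, $u_n\sim v_n$ means $u_n/v_n\to1$, $u_n\ll v_n$ means $u_n/v_n\to0$, and $u_n\asymp v_n$ means that the ratio stays bounded away from $0$ and $\infty$.

### 1.2. Outline of the paper

Sections 2 and 3 contain the oracle inequalities. Section 4 gives the exact worst-case risk and the optimal tuning, and Section 5 describes the designs that attain the bounds. Earlier work is discussed in Section 6, and Section 7 concludes. All proofs are in Section 8.

## 2. Risk bounds for standardized designs

For $0<\rho\le1$, $\tau>0$ and $\lambda\ge\rho\tau$, define
$$
\Delta(\lambda,\tau,\rho)=\sup_{0\le h<\rho}\Big\{\lambda-\frac{\lambda-h\tau}{\sqrt{1-h^2}}\Big\}
=\int_0^\rho\frac{(\tau-\lambda h)_+}{(1-h^2)^{3/2}}\,dh . \tag{2}
$$
The two expressions agree by differentiation, and the supremum is reached as $h\to h_0=\rho\wedge(\tau/\lambda)$. It follows that $\Delta\le\lambda$ and
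$$
\tfrac12h_0\tau\le\Delta\le h_0\tau,\qquad\text{with}\quad\Delta=\lambda-\sqrt{\lambda^2-\tau^2}\quad\text{if }\rho\lambda\ge\tau. \tag{3}
$$

For $T\subset[p]$ and $0<m\le p/2$, let $r=r_{T,m}$ be the Euclidean distance from $\xi/\sqrt n$ to the convex set
$$
\mathcal P=\{\zeta\in\mathbb R^n:\ |\langle\zeta,x_j\rangle|\le\tau_m\omega_j\ \text{ for all }j\in[p]\}.
$$
This is the only random quantity in our bounds, and it does not depend on $\lambda$.

**Lemma 1.** *For every design, $\mathbf E r^2\le\sigma^2(|T|+3m)/n$. For every $t>0$, with probability at least $1-e^{-t^2/2}$, we have $r\le\sigma(\sqrt{|T|+3m}+t)/\sqrt n$.*

**Theorem 1.** *Let $\mathbf X$ be standardized, and let $T$ satisfy $\rho_T\le\rho$ and $\mu_T\le\mu<1$. For $\lambda\ge\rho\tau_m/(1-\mu)$, put*
$$
\Delta_\lambda=\Delta\big((1-\mu)\lambda,\tau_m,\rho\big)+2\mu\lambda .
$$
*Then, for every $\bar\beta$ supported in $T$,*
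$$
\ell_n(\hat\beta_\lambda,\beta^*)\le\ell_n(\bar\beta,\beta^*)+2\Delta_\lambda\|\bar\beta\|_1+\big(\lambda\sqrt{|T|}+r\big)^2 . \tag{4}
$$
*If $J^*\subset T$, then moreover*
$$
\ell_n(\hat\beta_\lambda,\beta^*)^{1/2}\le\big(|T|\lambda^2+\Delta_\lambda\|\beta^*\|_1\big)^{1/2}+r . \tag{5}
$$

In the usual slow rate bounds, including [8, Theorem 4], the $\ell_1$-norm is multiplied by $\lambda$. Here it is multiplied by $\Delta_\lambda$, which for $\mu=0$ *decreases* with $\lambda$, like $\tau_m^2/(2\lambda)$. Taking $T=J^*$ and $m=\rho=1$ gives the following bound, which needs no assumption on the correlations.

**Corollary 1.** *Let $\mathbf X$ be standardized, $p\ge2$, $s=1$ and $R\ge\lambda_0$. For $\lambda=(R\lambda_0^2)^{1/3}$,*
$$
\mathbf E\,\ell_n(\hat\beta_\lambda,\beta^*)\le4\Big(\frac{2R\sigma^2\log p}{n}\Big)^{2/3}+\frac{8\sigma^2}{n}.
$$

**Example 1 (Independent blocks).** Let the rows of the design be independent copies of a centered Gaussian vector, and standardize the columns. Suppose that the coordinates form independent blocks, each containing at most one relevant covariate. The sizes of the blocks and the correlations inside them are arbitrary.

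For $j$ and $k$ in different blocks, $\langle x_j,x_k\rangle$ is distributed as a coordinate of a uniform unit vector of $\mathbb R^n$. Hence $\mu_{J^*}=O_{\mathbf P}(\sqrt{\log p/n})$ for fixed $s$. If the nonzero coefficients are fixed and $\log p=o(n)$, then (5) with $\lambda=\lambda_0^{2/3}$ gives a loss of order at most $(\log p/n)^{2/3}$.

## 3. Intermediate rates under squared compatibility weights

When $\mu_T$ is not small, the same rate can follow from a compatibility condition. For $\gamma\ge1$ and a weight vector $w\in[0,1]^p$, the weighted compatibility factor $\bar\kappa_{T,\gamma,w}$ of [8, Definition 1] is the largest $\kappa\ge0$ such that
$$
\sqrt\kappa\,\Big(\|\delta_T\|_1-\sum_{j\notin T}(1-w_j/\gamma)|\delta_j|\Big)\le\sqrt{|T|}\,\|X\delta\|\qquad\text{for all }\delta\in\mathbb R^p .
$$
The choice $w=\omega$ yields fast rates [8, Theorem 3]. But $\bar\kappa_{T,\gamma,\omega}$ can vanish even for $|T|=1$. It does so for $x_1=e_1$, $x_{2,3}=\sqrt{1-h^2}\,e_1\pm he_2$ and $T=\{1\}$ whenever $0<h<1/\gamma$. We therefore use $\omega^2=(\omega_j^2)_{j\in[p]}$, which can only increase the factor.

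**Theorem 2.** *Assume $\|x_j\|\le1$ for all $j$, and $\bar\kappa=\bar\kappa_{T,\gamma,\omega^2}>0$. For every $\lambda\ge\sqrt\gamma\,\tau_m$ and every $\bar\beta\in\mathbb R^p$,*
$$
\ell_n(\hat\beta_\lambda,\beta^*)\le\ell_n(\bar\beta,\beta^*)+4\lambda\|\bar\beta_{T^c}\|_1+\frac{\gamma\tau_m^2}{\lambda}\|\bar\beta_T\|_1+\Big(\lambda\sqrt{|T|/\bar\kappa}+r\Big)^2 .
$$

For $\bar\beta=\beta^*$ and $T=J^*$, balancing the last two terms gives the order $(s/\bar\kappa)^{1/3}(\gamma R\tau_m^2)^{2/3}$. The next result bounds $\bar\kappa$ from below in terms of the subspaces spanned by clusters of covariates.

**Proposition 1.** *Let $\mathbf X$ be standardized and $\gamma\ge2$. Let $[p]$ be partitioned into clusters $G$, each containing at most one element of $T$. Suppose that, for all $\delta\in\mathbb R^p$,*
$$
\sqrt\kappa\,\Big(\sum_{G\cap T\ne\emptyset}\|X_G\delta_G\|-(1-1/\gamma)\sum_{G\cap T=\emptyset}\|X_G\delta_G\|\Big)\le\sqrt{|T|}\,\|X\delta\| .
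$$
*Then $\bar\kappa_{T,\gamma,\omega^2}\ge\kappa$. In particular, $\bar\kappa_{T,2,\omega^2}\ge1$ for every standardized design when $|T|=1$.*

The hypothesis is a group compatibility condition, of the kind used in [4] for the cluster group Lasso. Here it is applied to the ordinary Lasso, which does not need to know the clusters.

## 4. The exact worst-case risk

In this section and the next, $\sigma$, $s$ and the nonzero entries of $\beta^*$ are fixed, and $J^*=[s]$. The quantities $p$, $\rho\in(0,1]$ and $\mu\ge0$ may depend on $n$, subject to
$$
n\to\infty,\qquad p\ge n,\qquad \log p=o(n),\qquad \rho\gg\lambda_0,\qquad \mu\to0 . \tag{6}
$$
We set $\mu=0$ when $s=1$. In the excluded range $\rho=O(\lambda_0)$, the fast rate is known to be achievable [8, Theorem 4].

Under (6), $\lambda_0/\sqrt2\le\tau_m\le\lambda_0$ for $1\le m\le\sqrt n$. Multiplying such an $m$ by a factor of order one changes $\tau_m$ by a factor $1+o(1)$.

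Let $\mathcal D(\rho,\mu)$ be the set of standardized designs with $\rho_{J^*}\le\rho$ and $\mu_{J^*}\le\mu$. For $s=1$, the class $\mathcal D(1,0)$ consists of all standardized designs.

**Theorem 3.** *Assume (6). Let $\lambda\to0$ satisfy $\lambda\ge\gamma\rho\lambda_0$ for a fixed $\gamma>1$, and $\mu\lambda\ll\rho^2$. With $m=\sqrt n\,\min(\rho,\lambda_0/\lambda)$,*
$$
\sup_{\mathbf X\in\mathcal D(\rho,\mu)}\mathbf E\,\ell_n(\hat\beta_\lambda,\beta^*)\ \sim\ s\lambda^2+R\,\big\{\Delta(\lambda,\tau_m,\rho)+2\mu\lambda\big\}.
$$

Thus all three deterministic terms of (5) are sharp, including their constants. For $s=1$ and $\rho=1$, the worst-case risk is equivalent to
$$
\lambda^2+R\big(\lambda-\sqrt{\lambda^2-\tau_m^2}\big).
$$
For $\lambda=\gamma\lambda_0$ this is of order $\sqrt{\log(p)/n}$, however large the constant $\gamma$ is.

We next optimize the tuning parameter. Define
$$
\mathcal R^{\rm det}=\inf_{\lambda>0}\sup_{\mathbf X\in\mathcal D(\rho,\mu)}\mathbf E\,\ell_n(\hat\beta_\lambda,\beta^*),\qquad
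\mathcal R^{\rm or}=\sup_{\mathbf X\in\mathcal D(\rho,\mu)}\mathbf E\inf_{\lambda>0}\ell_n(\hat\beta_\lambda,\beta^*).
$$
Clearly $\mathcal R^{\rm or}\le\mathcal R^{\rm det}$, and $\mathcal R^{\rm or}$ is a lower bound for the worst-case risk of every data-driven tuning rule.

**Theorem 4.** *Assume (6). Put $h_*=\rho\wedge(\lambda_0^{1/3}\vee\sqrt\mu)$ and $\tau=\tau_m$ with $m=h_*\sqrt n$. Then*
$$
\mathcal R^{\rm or}\asymp\mathcal R^{\rm det}\asymp h_*\lambda_0 .
$$
*More precisely:*

*(a) If $\rho\ll\lambda_0^{1/3}\vee\sqrt\mu$, then $\mathcal R^{\rm or}\sim\mathcal R^{\rm det}\sim R\rho\tau$. This value is attained by $\lambda=2\rho\lambda_0$.*

*(b) If $\sqrt\mu\ll\lambda_0^{1/3}\ll\rho$, then*
$$
\mathcal R^{\rm det}\sim3s\,(b\tau^2/4)^{2/3},\qquad \mathcal R^{\rm or}\ge(1-o(1))\,s\,(b\tau^2)^{2/3}.
$$
*A deterministic sequence $\lambda$ attains the first value if and only if $\lambda\sim\lambda_*=(b\tau^2/4)^{1/3}$.*

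*(c) If $\lambda_0^{1/3}\ll\sqrt\mu\ll\rho$, then $\mathcal R^{\rm or}\sim\mathcal R^{\rm det}\sim2R\tau\sqrt\mu$. This value is attained by $\lambda=\tau/(2\sqrt\mu)$.*

In case (b), $\log(p/m)\sim\log(p/n^{1/3})$, which gives (1). The ratio of the two constants in (b) is $3\cdot4^{-2/3}<1.2$.

Case (a) shows that the reduced tuning parameter proposed in [8] is optimal, constant included, for sufficiently collinear designs. In cases (b) and (c), the optimal parameter is of larger order than $\lambda_0$.

**Remark 1.** For $s=1$ we have $\big|\|\mathbf X^\top\mathbf y\|_\infty/n-b\big|\le\|\mathbf X^\top\xi\|_\infty/n$, which tends to zero in probability. Since (5) holds simultaneously in $\lambda$, replacing $b$ by $\|\mathbf X^\top\mathbf y\|_\infty/n$ in $\lambda_*$ gives a loss of at most $(3+o_{\mathbf P}(1))\lambda_*^2$. No knowledge of $\beta^*$ is needed.

## 5. Limits of tuning: a least favorable design

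All our lower bounds come from one family of designs. Its irrelevant covariates are noisy copies of the relevant ones, and the copies of a given covariate share a small common error.

Changing the sign of a column affects neither the Lasso fits nor $\rho_{J^*}$ and $\mu_{J^*}$. We may thus assume $a_k=\beta_k^*>0$ for $k\in[s]$, and we write $a_{\min}=\min_ka_k$.

**Example 2.** The design has parameters $h\in(0,1)$, $D\in(0,a_{\min})$ and $\mu$. Put
$$
\nu=\frac{\mu}{s-1},\qquad\theta=\frac{2\nu}{1-(s-2)\nu},
$$
with $\nu=\theta=0$ if $s=1$. Let $x_1,\dots,x_s$ be unit vectors with mutual inner products $-\nu$, and set
$$
q_k=x_k+\theta\sum_{l\in[s]\setminus\{k\}}x_l .
$$
Direct computation gives $\|q_k\|=1$ and $\langle q_k,x_l\rangle=\nu$ for $l\ne k$.

In the orthogonal complement of $x_1,\dots,x_s$, choose unit vectors $f_1,\dots,f_s$ and subspaces $E_1,\dots,E_s$ of dimension $\lfloor n/s\rfloor-2$, all mutually orthogonal. Split $[p]\setminus[s]$ into groups $I_1,\dots,I_s$ whose sizes differ by at most one. For $j\in I_k$, let
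$$
x_j=c_kq_k+g_kf_k+hz_j,
$$
where $z_j$ is a unit vector of $E_k$ and
$$
c=\sqrt{1-h^2},\qquad g_k=c\sqrt{D/a_k},\qquad c_k=\sqrt{c^2-g_k^2}.
$$
This design is standardized and satisfies
$$
\mu_{J^*}\le\mu,\qquad h^2\le\rho_{J^*}^2\le h^2+D/a_{\min}. \tag{7}
$$

For $s=1$ and small $h$, the mechanism is as follows. Moving a unit of weight from $x_1$ to the copies that best fit the noise gains about $h\tau_m$ and costs about $\lambda h^2/2$ in penalty. When the gain is larger, weight moves. The individual errors $z_j$ then average out, but the common error $f_1$ accumulates.

**Proposition 2.** *Assume (6). Let $h$, $D$ and $m$ satisfy*
$$
\limsup h<1,\qquad h\gg\lambda_0,\qquad h\lambda_0=O(D),\qquad D\to0,\qquad m\asymp h\sqrt n ,
$$
*and let $\alpha_n\to0$ be positive. Put*
$$
A(\lambda)=\lambda-\frac{\lambda-h\tau_m}{\sqrt{1-h^2}}+2\mu(1-3\mu)\lambda .
$$
*There are deterministic vectors $z_j$ such that, with probability tending to one, for all $\lambda>0$ simultaneously,*
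$$
\ell_n(\hat\beta_\lambda,\beta^*)\ge\min\Big\{\alpha_n,\ s\lambda^2+\frac RD\big(D\wedge A(\lambda)_+\big)^2-o(1)(\lambda^2+D)\Big\}. \tag{8}
$$
*The term $o(1)$ is deterministic and independent of $\lambda$.*

In Theorem 3 the worst design changes with $\lambda$. The advantage of a large penalty can also be seen on a single design.

**Proposition 3.** *Assume (6), $s=1$ and $\lambda_0^{1/3}\ll\rho\ll1$. There is a standardized design with $\rho_{J^*}\sim\rho$ on which, with probability tending to one,*
$$
\inf_{0<\lambda\le\lambda_0/(2\rho)}\ell_n(\hat\beta_\lambda,\beta^*)\ge\frac{R\rho\lambda_0}4,
\qquad
\ell_n(\hat\beta_{4\lambda_0/\rho},\beta^*)\le\frac{17\lambda_0^2}{\rho^2}.
$$

All correlations in this design tend to one. Yet every tuning parameter of order $\lambda_0$ or smaller loses a factor of order at least $\rho^3/\lambda_0$, which can be as large as $n^{1/2-o(1)}$.

## 6. Discussion

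### 6.1. Relation to earlier lower bounds

The lower bounds of Foygel and Srebro [9] and of [8] use two-sparse vectors. The lower bound of order $n^{-1/2}$ proved by Zhang, Wainwright and Jordan [24] for separable penalties requires sparsity at least two. Corollary 1 shows that, for the Lasso on standardized designs, this restriction is essential. Theorem 4(c) describes the transition from the rate $n^{-2/3}$ towards the rate $n^{-1/2}$.

Bellec [1] and van de Geer [21] prove lower bounds in terms of compatibility constants. For one relevant standardized covariate, the constant in [1, Theorem 3.1] equals one, so that result gives only $\lambda^2$. The noise barrier of [1] vanishes with high probability when $\lambda\ge\gamma\lambda_0$ with $\gamma>1$. Neither quantity accounts for the term $R\Delta$ in Theorem 3.

More recent design-dependent analyses concern the estimation error [12, 14] and the suboptimality of the Lasso in prediction [13]. We are not aware of an earlier bound that beats the slow rate uniformly over standardized designs, even for $s=1$.

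### 6.2. Relation to earlier upper bounds

Projecting the noise off the span of $T$, and measuring what remains by the weights $\omega_j$, is the idea of [8]. The argument that gives leading constant one is from [11, 16]. Tuning levels involving $\log(p/m)$ instead of $\log p$ appear in [2].

The new step in Theorem 1 uses the equality of the column norms. A unit vector at distance $\omega$ from the line through $x_1$ has correlation $\sqrt{1-\omega^2}$ with $x_1$ in absolute value. Hence a multiple $\eta x_1$ of the signal direction and the projected noise add in quadrature:
$$
\eta\sqrt{1-\omega^2}+\tau\omega\le\sqrt{\eta^2+\tau^2}.
$$

Related quadratic margins occur in two other places. Dual certificates with quadratic decay are central to super-resolution [6, 18], where a smooth dictionary indexed by one parameter leads to fast rates. Also, for nonnegative $\beta$ and unit columns,
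$$
\|\beta\|_1-\langle x_1,X\beta\rangle=\tfrac12\sum_j\beta_j\|x_j-x_1\|^2 ,
$$
so the $\ell_1$-penalty contains a term similar to the penalty of $Q$-aggregation [7]. The Lasso can strengthen this term only by increasing its shrinkage bias. The exponent $2/3$ balances these two effects.

The upper bound in Proposition 3 is a primal-dual witness argument, as used for support recovery in [23].

## 7. Conclusions

Standardizing the covariates changes the worst-case behavior of the Lasso. With one relevant covariate, or one per independent block, the rate is $(\log p/n)^{2/3}$. Reaching it on all designs requires a penalty much larger than the universal one. This rate is a property of the Lasso and not of the problem, since best subset selection achieves the fast rate on every design.

Two points remain open. In Theorem 4(b), the constant for oracle tuning is determined only up to the factor $3\cdot4^{-2/3}$. Also, Theorems 1 and 2 hold for any sparsity, but we have proved matching lower bounds only for fixed $s$.

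## 8. Proofs

We write $\hat\beta=\hat\beta_\lambda$, $\varepsilon=\xi/\sqrt n$, $d=X(\hat\beta-\beta^*)$ and $w=\varepsilon-d$. Thus $\|d\|^2$ is the prediction loss and $w$ is the rescaled residual. The optimality conditions for the Lasso are
$$
|\langle w,x_j\rangle|\le\lambda,\qquad\hat\beta_j\langle w,x_j\rangle=\lambda|\hat\beta_j|\qquad(j\in[p]). \tag{9}
$$
For any $\bar\beta$, with $\delta=\hat\beta-\bar\beta$, they imply
$$
\langle d,X\delta\rangle\le\Gamma:=\langle\varepsilon,X\delta\rangle+\lambda\big(\|\bar\beta\|_1-\|\hat\beta\|_1\big). \tag{10}
$$
Equivalently,
$$
\|d\|^2\le\ell_n(\bar\beta,\beta^*)+2\Gamma-\|X\delta\|^2. \tag{11}
$$

**Proof of Lemma 1.** Since $\omega_j=0$ for $j\in T$, the set $\mathcal P$ lies in the kernel of $\Pi_T$. With $\varepsilon'=(I_n-\Pi_T)\varepsilon$, we therefore have
$$
r^2=\|\Pi_T\varepsilon\|^2+\operatorname{dist}(\varepsilon',\mathcal P)^2 .
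$$
The variable $\langle\varepsilon',x_j\rangle$ is centered Gaussian with variance $\sigma^2\omega_j^2/n$. It violates its constraint with probability at most $m/p\le1/2$.

Šidák's inequality [15] states that $\mathbf P(|Z_j|\le t_j\ \forall j)\ge\prod_j\mathbf P(|Z_j|\le t_j)$ for every centered Gaussian vector $Z$. Hence $\mathbf P(\varepsilon'\in\mathcal P)\ge(1-m/p)^p\ge4^{-m}$.

Talagrand's transportation inequality [17], applied to a standard Gaussian vector $Z$ and to its law conditioned on a set $B$, gives $\mathbf E\operatorname{dist}(Z,B)^2\le2\log(1/\mathbf P(Z\in B))$. Since $2\log4<3$, the first claim follows. The second is Gaussian concentration for the $1$-Lipschitz function $\varepsilon\mapsto r$. ∎

**Proof of Theorem 1.** Write $\varepsilon=\zeta+e$ with $\zeta\in\mathcal P$ and $\|e\|=r$. Put $\lambda'=(1-\mu)\lambda$ and $\eta=\lambda'-\Delta(\lambda',\tau_m,\rho)\in[0,\lambda']$. By (2) and continuity,
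$$
\eta\sqrt{1-h^2}+\tau_mh\le\lambda'\qquad(0\le h\le\rho). \tag{12}
$$
Choose signs $\varsigma_k\in\{\pm1\}$ with $\varsigma_k\bar\beta_k=|\bar\beta_k|$, and let $u=\sum_{k\in T}\varsigma_kx_k$.

For every $j$, standardization gives $\max_{k\in T}|\langle x_j,x_k\rangle|\le\|\Pi_Tx_j\|=\sqrt{1-\omega_j^2}$. Therefore
$$
|\langle u,x_j\rangle|\le\sqrt{1-\omega_j^2}+\mu .
$$
Together with (12), this yields $|\langle\zeta+\eta u,x_j\rangle|\le\lambda'+\mu\eta\le\lambda$ for all $j$.

For $k\in T$, the definition of $\mu_T$ gives $|\varsigma_k\langle u,x_k\rangle-1|\le\mu$. Hence $\langle u,X\bar\beta\rangle\ge(1-\mu)\|\bar\beta\|_1$ and $\|u\|^2\le(1+\mu)|T|$. In particular, $\eta\|u\|\le\lambda\sqrt{|T|}$.

Since $\langle\zeta,X\bar\beta\rangle=0$, we obtain
$$
\lambda\|\hat\beta\|_1\ge\langle\zeta+\eta u,X\hat\beta\rangle\ge\langle\zeta+\eta u,X\delta\rangle+(1-\mu)\eta\|\bar\beta\|_1 .
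$$
Moreover, $\lambda-(1-\mu)\eta=\mu\lambda+(\lambda'-\eta)+\mu\eta\le\Delta_\lambda$. It follows that
$$
\Gamma\le\langle e-\eta u,X\delta\rangle+\Delta_\lambda\|\bar\beta\|_1 . \tag{13}
$$
Inserting this in (11) and using $2\langle v,X\delta\rangle-\|X\delta\|^2\le\|v\|^2$ proves (4).

For (5), take $\bar\beta=\beta^*$, so that $X\delta=d$. By (9) and $\langle u,\zeta\rangle=0$,
$$
-\langle u,d\rangle=\langle u,w\rangle-\langle u,e\rangle\le|T|\lambda+r\|u\| .
$$
Let $B=|T|\lambda^2+\Delta_\lambda R$. Then (10) and (13) give $\|d\|^2\le B+r(\|d\|+\sqrt B)$. Subtracting $B$ and dividing by $\|d\|+\sqrt B$ proves (5). ∎

**Proof of Theorem 2.** Let $\eta\in[\lambda/2,\lambda]$ be the larger solution of $\eta+\gamma\tau_m^2/(4\eta)=\lambda$. Then $\lambda-\eta\le\gamma\tau_m^2/(2\lambda)$. The inequality $\tau_m\omega_j\le\eta\omega_j^2/\gamma+\gamma\tau_m^2/(4\eta)$ gives
$$
\tau_m\omega_j-\lambda\le-\eta(1-\omega_j^2/\gamma).
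$$
By the definition of $r$,
$$
\langle\varepsilon,X\delta\rangle\le r\|X\delta\|+\tau_m\sum_{j\notin T}\omega_j|\delta_j| .
$$
The difference $\|\bar\beta_T\|_1-\|\hat\beta_T\|_1$ is at most $\|\delta_T\|_1$ and at most $\|\bar\beta_T\|_1$. Therefore
$$
\lambda\big(\|\bar\beta\|_1-\|\hat\beta\|_1\big)\le\eta\|\delta_T\|_1+(\lambda-\eta)\|\bar\beta_T\|_1+2\lambda\|\bar\beta_{T^c}\|_1-\lambda\|\delta_{T^c}\|_1 .
$$
Adding these bounds and using the definition of $\bar\kappa$, we get
$$
\Gamma\le\Big(r+\lambda\sqrt{|T|/\bar\kappa}\Big)\|X\delta\|+\frac{\gamma\tau_m^2}{2\lambda}\|\bar\beta_T\|_1+2\lambda\|\bar\beta_{T^c}\|_1 .
$$
The claim follows from (11). ∎

**Proof of Proposition 1.** Suppose that $G\cap T=\{k\}$. For every $j$, we have $|\langle x_j,x_k\rangle|\le\sqrt{1-\omega_j^2}\le1-\omega_j^2/\gamma$. Hence
$$
|\delta_k|-\sum_{j\in G\setminus\{k\}}(1-\omega_j^2/\gamma)|\delta_j|\le|\langle x_k,X_G\delta_G\rangle|\le\|X_G\delta_G\| .
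$$
If $G\cap T=\emptyset$, then $\sum_{j\in G}(1-\omega_j^2/\gamma)|\delta_j|\ge(1-1/\gamma)\|X_G\delta_G\|$. Summing over the clusters proves the first claim. For the second, use the single cluster $[p]$. ∎

**Proof of Proposition 2.** Write $\Pi=\Pi_{J^*}$, $\bar\rho=\rho_{J^*}$, $\tau=\tau_m$ and $\bar\theta=(s-1)\theta$. For large $n$, the assumptions and (7) give
$$
\lambda_0=o(\sqrt D),\quad g_k\asymp\sqrt D,\quad c_k=c-O(D),\quad\bar\rho\lambda_0=O(D),\quad2\mu\le\bar\theta\le3\mu . \tag{14}
$$

*Step 1: choice of the vectors $z_j$.* Draw $z_j=Z_j/\|Z_j\|$, where the $Z_j$ are standard Gaussian in $E_k$ for $j\in I_k$, independent of each other and of $\varepsilon$. By a union bound, with probability tending to one,
$$
|\langle\varepsilon,f_k\rangle|\le2\lambda_0,\qquad|\langle\varepsilon,x_j\rangle|\le2\lambda_0,\qquad|\langle\varepsilon,(I_n-\Pi)x_j\rangle|\le2\bar\rho\lambda_0 \tag{15}
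$$
for all $k\in[s]$ and $j\in[p]$.

Fix $k$, and let $N=\dim E_k$. Let $v$ be the unit vector in the direction of the projection of $\varepsilon$ on $E_k$. This projection has norm $(1+o_{\mathbf P}(1))\sigma\sqrt{N/n}$. Since $\log p=o(N)$, we have $\|Z_j\|=(1+o_{\mathbf P}(1))\sqrt N$ uniformly in $j\in I_k$. The variables $Y_j=\langle Z_j,v\rangle$ are independent and standard normal.

Let $\bar z_k$ be the average of the $z_j$ over the $\lceil m\rceil$ indices $j\in I_k$ with the largest $Y_j$. Put $L=\log(p/m)$, which tends to infinity. For fixed $\iota\in(0,1)$ and large $n$, the number of $Y_j$ exceeding $(1-\iota)\sqrt{2L}$ is binomial with mean at least
$$
\frac p{2s}e^{-(1-\iota)L}=\frac m{2s}e^{\iota L}\gg m .
$$
It follows that $\langle\varepsilon,\bar z_k\rangle\ge(1-o_{\mathbf P}(1))\tau$.

The component of $\bar z_k$ along $v$ is $O_{\mathbf P}(\lambda_0)$. Given $v$ and the $Y_j$, the components of the $z_j$ orthogonal to $v$ are independent, symmetric and of norm at most one. Thus $\|\bar z_k\|^2=O_{\mathbf P}(\lambda_0^2+1/m)$, and
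$$
h^2\|\bar z_k\|^2=O_{\mathbf P}\big(h^2\lambda_0^2+h/\sqrt n\big)=o_{\mathbf P}(D).
$$

By Fubini's theorem, we can now fix the $z_j$ so that the following event has probability tending to one: (15) holds, and for each $k$ there is an average $\bar z_k$ of vectors $z_j$, $j\in I_k$, with
$$
h\langle\varepsilon,\bar z_k\rangle\ge h\tau-o(D),\qquad h\|\bar z_k\|=o(\sqrt D). \tag{16}
$$
We work on this event. All $o(\cdot)$ and $O(\cdot)$ terms from here on are deterministic and uniform in $\lambda$.

*Step 2: the weight of each group.* Fix $\lambda>0$ and put $S=\lambda+\sqrt D$. We may assume $\|d\|^2\le\min(\alpha_n,s\lambda^2+RD)$, since otherwise (8) holds. In particular, $\|d\|=o(1)$ and $\|d\|=O(S)$.

Let $M_k=\sum_{j\in I_k}\hat\beta_j$, so that $\langle d,f_k\rangle=g_kM_k$. We claim that $M_k=O(1)$. If $\lambda\le\sqrt D$, this follows from $|M_k|\le\|d\|/g_k$. If $\lambda>\sqrt D$, then $\|X^\top\varepsilon\|_\infty\le\lambda/2$ by (14) and (15). In that case (10) with $\bar\beta=\beta^*$ gives $\|\hat\beta\|_1\le3R$.

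In the basis $x_1,\dots,x_s$, the $k$th coordinate of $\Pi d$ is
$$
\hat\beta_k+c_kM_k+\theta\sum_{l\ne k}c_lM_l-a_k .
$$
This coordinate is $O(\|d\|)$, because the Gram matrix of the basis tends to the identity. Since $\theta\to0$,
$$
\hat\beta_k+c_kM_k=a_k+o(1). \tag{17}
$$

*Step 3: the shrinkage bias.* We show that, for each $k\in[s]$,
$$
\langle w,x_k\rangle\ge(1-\bar\theta)\lambda-4\bar\rho\lambda_0 . \tag{18}
$$
This follows from (9) if $\hat\beta_k>0$ or if $\lambda\le2\bar\rho\lambda_0$. In the remaining case, $M_k>0$ by (17). Put
$$
M_k'=\sum_{j\in I_k}|\hat\beta_j|,\qquad d_k=\sum_{j\in I_k}\hat\beta_j(I_n-\Pi)x_j .
$$
The vector $d_k$ is the projection of $d$ on $\mathbb Rf_k\oplus E_k$. Hence, by (15),
$$
\langle w,d_k\rangle=\langle\varepsilon,d_k\rangle-\|d_k\|^2\le2\bar\rho\lambda_0M_k' .
$$
Summing the equalities in (9) over $I_k$ gives $\lambda M_k'=c_kM_k\langle w,q_k\rangle+\langle w,d_k\rangle$. Since $0<c_kM_k\le M_k'$ and $\lambda>2\bar\rho\lambda_0$, we get $\langle w,q_k\rangle\ge\lambda-2\bar\rho\lambda_0$. Now (18) follows from $|\langle w,q_k-x_k\rangle|\le\bar\theta\lambda$.

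By (14), (15) and (18), we have $-\langle d,x_k\rangle\ge\lambda-o(S)$ for all $k\in[s]$. Therefore
$$
\|\Pi d\|^2\ge s\lambda^2-o(S^2). \tag{19}
$$

*Step 4: the common errors.* We show that
$$
\langle d,f_k\rangle\ge\sqrt{a_k/D}\,\big(D\wedge A(\lambda)\big)-o(S). \tag{20}
$$
If $\hat\beta_k\le0$, then (17) gives $M_k\ge a_k/c-o(1)$. Hence $g_kM_k\ge\sqrt{a_kD}-o(\sqrt D)$, and (20) holds.

If $\hat\beta_k>0$, then $\langle w,x_k\rangle=\lambda$. Applying (18) to the other relevant columns and using (14), we get
$$
\langle w,q_k\rangle\ge\lambda+2\mu(1-3\mu)\lambda-o(D).
$$
Averaging the inequalities in (9) gives $\langle w,c_kq_k+g_kf_k+h\bar z_k\rangle\le\lambda$. Consequently,
$$
\begin{aligned}
g_k\langle d,f_k\rangle&\ge c_k\langle w,q_k\rangle-\lambda+g_k\langle\varepsilon,f_k\rangle+h\langle\varepsilon,\bar z_k\rangle-h\|\bar z_k\|\,\|d\|\\
&\ge cA(\lambda)-o(S\sqrt D).
\end{aligned}
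$$
The second line uses (14)–(16), and the fact that replacing $c_k$ by $c$ costs $O(\lambda D)$. Dividing by $g_k=c\sqrt{D/a_k}$ proves (20).

Finally, $\|d\|^2\ge\|\Pi d\|^2+\sum_k\langle d,f_k\rangle^2$. Inserting (19) and (20) gives (8). ∎

**Proof of Theorem 3.** Put $\tau=\tau_m$, $h_0=\rho\wedge(\tau/\lambda)$ and
$$
D=\Delta(\lambda,\tau,\rho)+2\mu\lambda .
$$
We have $h_0^2\le\rho\tau/\lambda\le1/\gamma$, $h_0\gg\lambda_0$ and $m\asymp h_0\sqrt n\to\infty$. By (3), $D\ge h_0\tau/2$ and $D=o(\rho^2)$.

Since $h_0$ stays away from one, the factor $(1-h^2)^{-3/2}$ in (2) is bounded on the relevant range. Replacing $\lambda$ by $(1-\mu)\lambda$ therefore changes the integral by $o(h_0\tau)$. The same is true if the integration is stopped at some $h\sim h_0$.

For the upper bound, apply (5) with $T=J^*$. We have $\Delta_\lambda\sim D$, and Lemma 1 gives $\mathbf Er^2=O(h_0/\sqrt n)=o(D)$ uniformly over the designs. So the risk is at most $(1+o(1))(s\lambda^2+RD)$.

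For the lower bound, use Example 2 with this $D$ and with
$$
h=\min\Big\{\tau/\lambda,\ \sqrt{\rho^2-D/a_{\min}}\Big\}\sim h_0 .
$$
By (7), the design belongs to $\mathcal D(\rho,\mu)$. The assumptions of Proposition 2 hold, and $A(\lambda)\sim D$. With $\alpha_n=s\lambda^2+RD$, inequality (8) shows that the loss is at least $(1-o(1))(s\lambda^2+RD)$ with probability tending to one. ∎

**Proof of Theorem 4.** Note that $\lambda_0\ll h_*\ll1$ and $\tau\asymp\lambda_0$.

*Upper bounds.* We use (5) with $m=h_*\sqrt n$, for which $\mathbf Er^2=o(h_*\lambda_0)$.

If $h_*=\rho$, take $\lambda=2\rho\lambda_0$. By (3), the risk is at most $(1+o(1))R\rho\tau$.

If $h_*<\rho$, take $\lambda\asymp\tau/h_*$, and apply (5) with $1$ in place of $\rho$. Since $\lambda\gg\tau$, the risk is at most
$$
(1+o(1))\Big\{s\lambda^2+R\Big(\frac{\tau^2}{2\lambda}+2\mu\lambda\Big)\Big\}=O(h_*\lambda_0).
$$
The choices $\lambda\sim\lambda_*$ in case (b) and $\lambda=\tau/(2\sqrt\mu)$ in case (c) give the stated constants.

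*Lower bounds for the oracle.* We use Proposition 2 with $h\asymp h_*$, $D\asymp h\tau$ and $\alpha_n=RD$. Then $D=o(h^2)$, and each design below belongs to $\mathcal D(\rho,\mu)$ for large $n$, by (7). Put
$$
\pi=\big((1-h^2)^{-1/2}-1-2\mu(1-3\mu)\big)_+ ,
$$
so that $A(\lambda)\ge h\tau-\pi\lambda$. For large $n$ we have $\pi\le h^2$. Also, $\pi=0$ for large $n$ if $h\le(2-\iota)\sqrt\mu$ with a fixed $\iota>0$.

By the Cauchy–Schwarz inequality,
$$
h^2\tau^2\le\big(A(\lambda)_++\pi\lambda\big)^2\le\Big(\frac RDA(\lambda)_+^2+s\lambda^2\Big)\frac{D+b\pi^2}{R}.
$$
If $\lambda^2\ge2bD$, the right-hand side of (8) equals $RD$ for large $n$. For smaller $\lambda$, its error term is $o(D)$. Therefore
$$
\mathcal R^{\rm or}\ge R\min\Big\{D,\ \frac{h^2\tau^2}{D+b\pi^2}\Big\}-o(D). \tag{21}
$$
We apply (21) four times.

- For the order of magnitude, take $h=h_*/2$ and $D=h\tau$. Either $h_*\le\sqrt\mu$ and $\pi=0$, or $h_*\le\lambda_0^{1/3}$ and $\pi^2\le h^4=O(D)$. In both cases the bound is of order $h_*\lambda_0$.
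- In case (a), take $D=\rho\tau$ and $h^2=\rho^2-D/a_{\min}$. If $\sqrt\mu\ge\lambda_0^{1/3}$, then $\pi=0$ for large $n$. Otherwise $\pi^2\le\rho^4=o(D)$. The bound is $(1-o(1))R\rho\tau$.
- In case (b), take $D=(\tau^4/b)^{1/3}$ and $h^2=2(\tau/b)^{2/3}$. Then $\pi\sim h^2/2$, $b\pi^2\sim D$ and $h^2\tau^2=2D^2$. The bound is $(1-o(1))RD$, and $RD=s(b\tau^2)^{2/3}$.
- In case (c), take $h=(2-\iota)\sqrt\mu$ and $D=h\tau$. Then $\pi=0$, and the bound is $(2-\iota-o(1))R\tau\sqrt\mu$. Let $\iota\to0$.

*Deterministic tuning in case (b).* Let $\lambda$ be any deterministic sequence. After passing to a subsequence, assume that $\lambda/\lambda_*\to x\in[0,\infty]$.

If $0<x<\infty$, Theorem 3 shows that the worst-case risk is equivalent to $s\lambda_*^2(x^2+2/x)$. The factor $x^2+2/x$ is at least $3$, with equality only at $x=1$.

If $x\in\{0,\infty\}$, apply Proposition 2 with $h=2\tau/\lambda_*$, $D=\tau^2/\lambda_*$ and $\alpha_n=RD=4s\lambda_*^2$. For $x=0$ we have $A(\lambda)\ge h\tau-h^2\lambda\ge D$ for large $n$. For $x=\infty$ we have $\lambda^2\gg D$. In both cases the risk is at least $(4-o(1))s\lambda_*^2$.

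This proves both the value of $\mathcal R^{\rm det}$ and the necessity of $\lambda\sim\lambda_*$. ∎

**Proof of Proposition 3.** Use Example 2 and Proposition 2 with $h=\rho$, $D=\rho\lambda_0/3$, $m=\rho\sqrt n$ and $\alpha_n=RD$. By (7), $\bar\rho=\rho_{J^*}$ satisfies $\bar\rho\ge\rho$ and $\bar\rho\sim\rho$. For $\lambda\le\lambda_0/(2\rho)$,
$$
A(\lambda)\ge\Big(\frac1{\sqrt2}-\frac14-o(1)\Big)\rho\lambda_0\ge D .
$$
The first claim then follows from (8).

Now let $\lambda=4\lambda_0/\rho$, and work on the event (15). Consider the vector whose only nonzero entry is the first, equal to $a_1+\langle\varepsilon,x_1\rangle-\lambda$. This entry is positive for large $n$, and the corresponding residual is $w=\lambda x_1+(I_n-\Pi_{J^*})\varepsilon$. For $j\ne1$,
$$
|\langle w,x_j\rangle|\le\lambda\sqrt{1-\bar\rho^2}+2\bar\rho\lambda_0\le\lambda-\frac{\lambda\bar\rho^2}2+2\bar\rho\lambda_0\le\lambda .
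$$
So (9) holds and this vector is a Lasso solution. Its loss is at most $(\lambda+2\lambda_0)^2$, which is at most $17\lambda_0^2/\rho^2$ for large $n$. ∎

## References

[1] Bellec, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] Bellec, P.C., Lecué, G. and Tsybakov, A.B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

[3] Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

[4] Bühlmann, P., Rütimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference* 143.

[5] Bunea, F., Tsybakov, A.B. and Wegkamp, M. (2007). Sparsity oracle inequalities for the Lasso. *Electron. J. Stat.* 1.

[6] Candès, E.J. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19.

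[7] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* 40.

[8] Dalalyan, A.S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

[9] Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.

[10] Hebiri, M. and Lederer, J. (2013). How correlations influence Lasso prediction. *IEEE Trans. Inform. Theory* 59.

[11] Koltchinskii, V., Lounici, K. and Tsybakov, A.B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

[12] Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

[13] Liu, G. (2026). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.

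[14] Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

[15] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

[16] Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

[17] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

[18] Tang, G., Bhaskar, B.N. and Recht, B. (2015). Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61.

[19] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* 58.

[20] Tropp, J.A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50.

[21] van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

[22] van de Geer, S. and Lederer, J. (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9.

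[23] Wainwright, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

[24] Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
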